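\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newtheorem{condition}{Condition}

\begin{document}

\title[Mittag-Leffler estimates for Hilfer impulsive systems]
{A short proof of generalized Mittag-Leffler estimates for Hilfer fractional impulsive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of the Lyapunov criterion of Raghavan, Sukavanam and Zhai for generalized Mittag-Leffler stability under non-instantaneous and instantaneous impulses. As in the original proof, the decay hypothesis is read with a negative sign, and the Lyapunov function has a finite fractional initial value along solutions. The criterion is false if either reading is dropped. The argument selects an interval on which an integral is largest. It needs no Laplace transform and no prior positivity result for Mittag-Leffler functions. For continuous Lyapunov functions and every Hilfer type, it gives a Mittag-Leffler estimate with an explicit factor $q$ per impulse, and hence stability when $q\le1$. The original hypotheses, which include differentiability of the Lyapunov function, imply $q\le 1$; they turn out to be satisfiable only for the Caputo type.
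\end{abstract}
\maketitle

\section{Introduction}
A process with memory may be interrupted by outside action, either at isolated moments or throughout intervals of time. The first situation is modelled by instantaneous impulses, and the second by the non-instantaneous impulses of Hern\'andez and O'Regan \cite{HO}. In both, the stability problem is to decide whether the decay gained between the interruptions survives them. The memory is described here by the derivative of Hilfer \cite{Hilfer}, whose type $\nu$ runs from the Riemann--Liouville case $\nu=0$ to the Caputo case $\nu=1$.

Li \textit{et al}.\ \cite{LCP} introduced Mittag-Leffler stability together with a Lyapunov test for it. Agarwal \textit{et al}.\ \cite{AHO} studied this notion for Caputo systems with both kinds of impulses. For Riemann--Liouville systems, whose solutions are singular at the starting point, Gallegos and Duarte-Mermoud \cite{GD} showed that the standard Lyapunov approach has to be modified, and Bohner and Hristova \cite{BH} adapted Lipschitz stability to the impulsive setting. The criterion for impulsive Hilfer systems, which is the subject of this paper, is due to Raghavan \textit{et al}.\ \cite[Theorems 5.1 and 6.1]{RSZ}.

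The difficulty in such a criterion is to pass from $D^{\mu,\nu}v\le-\gamma v$ to a pointwise bound on $v$. In \cite{LCP,RSZ} the corresponding inhomogeneous equation is solved by the Laplace transform, and a convolution term is discarded because $E_{\mu,\mu}(-z)\ge0$ for $z\geq0$. A concise recent version for the Caputo derivative is given by Ignat \cite[Lemma 2.1]{Ignat}. This positivity is itself a special case of the bound to be proved, and it is usually imported from the complete monotonicity theorem of Pollard \cite{Pollard}. Vergara and Zacher \cite{VZ} and Feng \textit{et al}.\ \cite{FLLX} obtain comparison principles instead by regularization, a convexity inequality and a passage to the limit.

The method closest to the present one is the extremum principle of Luchko \cite{Luchko} and Al-Refai \cite{AlRefai}, which Webb \cite{Webb} treats through Marchaud's formula. It requires the fractional derivative at one particular point. For derivatives of Riemann--Liouville type, Friesen \textit{et al}.\ \cite[Appendix B]{FGW} use it to prove a strict comparison first, and then remove the strictness by perturbation. The present paper borrows Marchaud's formula and the idea of looking at a maximum, but maximizes the \emph{integral over an interval} in place of the value at a point. That maximum exists even for an unbounded integrable function, and an inequality valid almost everywhere can be integrated over the maximizing interval. No transform, regularization or perturbation is then needed, all types $\nu$ are handled together, and the positivity of the Mittag-Leffler function is a by-product.

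Some care is needed with the statement in \cite{RSZ}. Its decay hypothesis is printed with $+\alpha_3$, whereas its proof, through \cite[Lemma 4.1]{RSZ}, uses $-\alpha_3$. That proof also uses the fractional initial value of $V(t,x(t))$ as a finite number. Both readings are adopted here, and Example \ref{ex:readings} shows that the criterion is false without either of them. So read, the criterion is proved in full, with its original constants. Its hypotheses, however, include differentiability of $V$, and they turn out to force $\nu=1$. The theorems below therefore assume only continuity of $V$, which gives them content for $\nu<1$ as well. In that range the estimate carries a constant factor per impulse, which Example \ref{ex:linear} shows cannot be omitted.

The paper is arranged as follows. Section 2 fixes the notation. Section 3 describes the two systems and proves the comparison lemma. Sections 4 and 5 treat non-instantaneous and instantaneous impulses, and Section 6 closes with some remarks.

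\section{Essential notions}
Throughout, $0<\mu<1$, $0\le\nu\le1$ and $\lambda=\mu+\nu-\mu\nu$. Thus $\mu\le\lambda\le1$, and $\lambda=1$ exactly when $\nu=1$. The fractional integral and the Hilfer derivative with lower limit $\tau$ are
\begin{align*}
{}_\tau I^{\beta}v(t)=\frac1{\Gamma(\beta)}\int_\tau^t(t-\sigma)^{\beta-1}v(\sigma)\,d\sigma\quad(\beta>0),\qquad
{}_\tau D^{\mu,\nu}v={}_\tau I^{\lambda-\mu}\frac{d}{dt}\,{}_\tau I^{1-\lambda}v,
\end{align*}
where ${}_\tau I^0$ is the identity. The lower limit is omitted when it is clear. The beta integral and Fubini's theorem give
\begin{align}\label{eq:rules}
I^\beta\frac{(t-\tau)^{\delta-1}}{\Gamma(\delta)}=\frac{(t-\tau)^{\beta+\delta-1}}{\Gamma(\beta+\delta)}\quad(\delta>0),\qquad I^\beta I^\delta v(t)=I^{\beta+\delta}v(t),
\end{align}
the second rule holding at every $t$ where $I^{\beta+\delta}|v|(t)$ is finite.

\begin{definition}
A continuous and integrable function $v:(\tau,p]\to\mathbb R$ is \emph{admissible} if $u=I^{1-\lambda}v$ extends to an absolutely continuous function on $[\tau,p]$. Its \emph{fractional initial value} is $[v]=u(\tau+0)$.
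\end{definition}

\begin{remark}
This is the usual setting of the Laplace transform formula for $D^{\mu,\nu}$ used in \cite{RSZ}. If the inequality $D^{\mu,\nu}v\le0$ is understood classically at every point, admissibility adds only the finiteness of $[v]$ when $\nu=0$. Indeed, for $\nu>0$ the existence of $I^{\lambda-\mu}u'(p)$ makes $u'$ integrable. For $\nu=0$ the function $u$ is monotone, so $u'$ is integrable once $u(\tau+0)$ is finite. Finally, an everywhere differentiable function with integrable derivative is absolutely continuous \cite[Theorem 7.21]{Rudin}.
\end{remark}

Three consequences of \eqref{eq:rules} will be used. Let $v$ be admissible. First, since $I^1I^{\lambda-\mu}u'=I^{\lambda-\mu}(u-[v])$,
\begin{align}\label{eq:integrated}
\int_\tau^tD^{\mu,\nu}v=I^{1-\mu}v(t)-[v]\,\frac{(t-\tau)^{\lambda-\mu}}{\Gamma(1+\lambda-\mu)},\qquad \tau<t\le p.
\end{align}
Second, $I^{1-\lambda}$ preserves order and maps $(t-\tau)^{\lambda-1}$ to the constant $\Gamma(\lambda)$. Hence
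\begin{align}\label{eq:initial}
\liminf_{t\downarrow\tau}\,(t-\tau)^{1-\lambda}v(t)\le\frac{[v]}{\Gamma(\lambda)}\le\limsup_{t\downarrow\tau}\,(t-\tau)^{1-\lambda}v(t).
\end{align}
Third, for $\gamma>0$ consider the Mittag-Leffler kernel
\begin{align*}
e_\gamma(t)=t^{\lambda-1}E_{\mu,\lambda}(-\gamma t^\mu)=\sum_{k=0}^\infty\frac{(-\gamma)^kt^{\mu k+\lambda-1}}{\Gamma(\mu k+\lambda)},\qquad t>0.
\end{align*}
Working term by term with $\tau=0$ gives $I^{1-\lambda}e_\gamma=\sum_{k\ge0}(-\gamma t^\mu)^k/\Gamma(\mu k+1)$, an entire function of $t^\mu$. So $e_\gamma$ is admissible, and differentiating and applying $I^{\lambda-\mu}$ yields
\begin{align}\label{eq:kernel}
[e_\gamma]=1,\qquad D^{\mu,\nu}e_\gamma=-\gamma e_\gamma .
\end{align}

\section{Stability Analysis}
In both systems the lower limit of the derivative is reset after each impulse. Let $0\le t_0<p_0\le t_1<p_1\le\cdots$ with $t_i\to\infty$. A solution is built from continuous pieces $X_i:(t_i,p_i]\to\mathbb R^n$ satisfying
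\begin{align}\label{eq:flow}
{}_{t_i}D^{\mu,\nu}X_i(t)=g(t,X_i(t)),\qquad \lim_{t\downarrow t_i}\,(t-t_i)^{1-\lambda}X_i(t)=x_i,\qquad i=0,1,\ldots
\end{align}
The initial time $t_0$ is arbitrary in $[0,p_0)$. An initial time in a later interval $[t_m,p_m)$ is reduced to this case by renumbering.

\subsection{The Non-instantaneous Impulsive System}
Here $p_i<t_{i+1}$, the solution is $x=X_i$ on $(t_i,p_i]$, and the impulse acts on $J_i=(p_i,t_{i+1}]$ by
\begin{align}\label{eq:impulse}
x(t)=\zeta_i(t,X_i(p_i)),\quad t\in J_i,\qquad x_{i+1}=x(t_{i+1}).
\end{align}
In \cite{RSZ} the impulse is given implicitly by $x=\phi_i(t,x,y)$, and Condition 2 there provides its unique solution $x=\zeta_i(t,y)$.

\subsection{The Instantaneous Impulsive System}
Here $p_i=t_{i+1}$, the solution is $x=X_i$ on $(t_i,t_{i+1})$, and
\begin{align}\label{eq:jump}
x_{i+1}=x(t_{i+1})=\psi_{i+1}\big(t_{i+1},X_i(t_{i+1})\big).
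\end{align}

One definition serves for both systems. Put
\begin{align*}
P_\gamma(t)=e_\gamma\big(\min\{t,p_i\}-t_i\big)\prod_{l=0}^{i-1}e_\gamma(p_l-t_l),\qquad t\in(t_i,t_{i+1}].
\end{align*}

\begin{definition}\label{def:ML}
The zero solution is \emph{generalized Mittag-Leffler stable} if there are positive constants $a,b,h,\gamma$, independent of $t_0$ and $x_0$, such that the solutions satisfy
\begin{align*}
\|x(t)\|\le h\|x_0\|^bP_\gamma(t)^{1/a},\qquad t>t_0.
\end{align*}
\end{definition}

This combines Definitions 4.2 and 4.3 of \cite{RSZ}. They are printed with $E_{\mu,\nu}$, while the proofs there use $E_{\mu,\lambda}$, as is done here. The two agree when $\nu=1$.

The next lemma carries the analytic content of both theorems.

\begin{lemma}\label{lem:main}
Let $v$ be admissible on $(\tau,p]$, let $\gamma>0$ and let $c\ge[v]$. If ${}_\tau D^{\mu,\nu}v\le-\gamma v$ almost everywhere, then
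\begin{align*}
v(t)\le c\,e_\gamma(t-\tau),\qquad \tau<t\le p.
\end{align*}
In particular, the choice $v=0$, $c=1$ shows that $e_\gamma\ge0$.
\end{lemma}

\begin{proof}
Take $\tau=0$. Put $w=v-ce_\gamma$ on $(0,p]$ and $w=0$ on $(-\infty,0]$. By \eqref{eq:kernel}, $[w]\le0$ and $D^{\mu,\nu}w\le-\gamma w$ almost everywhere. Since $(t-\sigma)^{-\mu}=\mu\int_{t-\sigma}^\infty\rho^{-1-\mu}d\rho$, Fubini's theorem gives
\begin{align*}
F(t):=\frac{\mu}{\Gamma(1-\mu)}\int_0^\infty\Big(\int_{t-\rho}^tw\Big)\frac{d\rho}{\rho^{1+\mu}}=I^{1-\mu}w(t),\qquad 0<t\le p.
\end{align*}
The integrals converge absolutely, because $w$ is integrable and is bounded near $t$. The double integral also defines $F(0)=0$.

Choose $0\le r\le s\le p$ for which $M=\int_r^sw$ is largest. This is possible since the integral is continuous in $(r,s)$. As $[w]\le0$, the term added to $I^{1-\mu}w$ in \eqref{eq:integrated} is nonnegative and nondecreasing. Therefore
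\begin{align*}
-\gamma M\ge\int_r^sD^{\mu,\nu}w\ge F(s)-F(r)
=\frac{\mu}{\Gamma(1-\mu)}\int_0^\infty\Big(M-\int_{r-\rho}^{s-\rho}w\Big)\frac{d\rho}{\rho^{1+\mu}}\ge0.
\end{align*}
The last inequality holds because $M$ is maximal and $w$ vanishes to the left of $0$. Hence $M\le0$. So $w$ has a nonpositive integral over every subinterval of $(0,p]$, and $w\le0$ by continuity.
\end{proof}

\section{Mittag-Leffler Stability under Non-Instantaneous Impulses}
The theorem applies to any class of solutions that meets the following condition.

\begin{condition}\label{cond}
The solutions under consideration, and their initial data $x_0$, lie in a domain $\Lambda\subset\mathbb R^n$ containing the origin. At least one of them has $x_0\ne0$.
\end{condition}

In \cite[Theorem 5.1]{RSZ} the bounds on $V$ are imposed on all of $\mathbb R^n$, and Conditions 1 and 2 of that paper supply a solution for every $x_0$. So the solutions considered there satisfy Condition \ref{cond} with $\Lambda=\mathbb R^n$.

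\begin{theorem}\label{thm:NI}
Let Condition \ref{cond} hold for the system \eqref{eq:flow}, \eqref{eq:impulse}. Let $V:\mathbb R_+\times\Lambda\to\mathbb R_+$ be continuous, and let $a,b,\alpha_1,\ldots,\alpha_4$ be positive constants with $\alpha_4\le\alpha_1$, such that
\begin{enumerate}[\rm(1)]
\item $\alpha_1\|x\|^a\le V(t,x)\le\alpha_2\|x\|^{ab}$ for $t\ge0$ and $x\in\Lambda$;
\item for each solution and each $i$, the function $v_i(t)=V(t,X_i(t))$ is admissible on $(t_i,p_i]$, and almost everywhere on this interval
\begin{align*}
{}_{t_i}D^{\mu,\nu}v_i(t)\le-\alpha_3\|X_i(t)\|^{ab};
\end{align*}
\item $V(t,\zeta_i(t,y))\le\alpha_4\|y\|^a$ whenever $t\in J_i$ and $y,\zeta_i(t,y)\in\Lambda$.
\end{enumerate}
Put $\kappa=1$ if $\nu=1$, and $\kappa=\Gamma(\lambda)\alpha_2/\alpha_1$ if $\nu<1$. Let $q=\kappa\alpha_4/\alpha_1$ and $0<\gamma\le\alpha_3/\alpha_2$. Then each solution satisfies
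\begin{align}\label{eq:main}
\|x(t)\|^a\le\frac{\Gamma(\lambda)\alpha_2}{\alpha_1}\,\|x_0\|^{ab}\,q^{\,i}P_\gamma(t),\qquad t\in(t_i,t_{i+1}],\quad i=0,1,\ldots
\end{align}
Consequently, if $q\le1$, the zero solution is generalized Mittag-Leffler stable with $h=(\Gamma(\lambda)\alpha_2/\alpha_1)^{1/a}$. If $V$ is continuously differentiable, then necessarily $\nu=1$ and $q\le1$, so stability holds with no further assumption.
\end{theorem}

\begin{proof}
Write $c_i=[v_i]$.

\smallskip
\noindent\underline{Step 1.} Between the impulses.
By (1) and (2), $D^{\mu,\nu}v_i\le-(\alpha_3/\alpha_2)v_i\le-\gamma v_i$. Lemma \ref{lem:main} gives
\begin{align}\label{eq:step1}
v_i(t)\le c_i\,e_\gamma(t-t_i),\qquad t\in(t_i,p_i].
\end{align}

\noindent\underline{Step 2.} The initial values satisfy
\begin{align}\label{eq:step2}
c_0\le\Gamma(\lambda)\alpha_2\|x_0\|^{ab},\qquad c_i\le\kappa V(t_i,x_i).
\end{align}
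For $\nu=1$ this is immediate, since $c_i=V(t_i,x_i)$ by continuity.

For $\nu<1$ the exponents must be $a=b=1$. To see this, take a solution with $x_0\ne0$, so that $\|X_0(t)\|\sim\|x_0\|(t-t_0)^{\lambda-1}$ as $t\downarrow t_0$, and combine (1) with \eqref{eq:initial}. If $a>1$, then $c_0=\infty$, contrary to (2). If $ab<1$, then $c_0=0$, so $X_0\equiv0$ by \eqref{eq:step1}, contrary to $x_0\ne0$. Thus $a\le1\le ab$. Letting $x\to0$ in (1) gives $b\le1$, and so $a=b=1$. Now, for any solution, \eqref{eq:initial} and (1) give $c_i\le\Gamma(\lambda)\alpha_2\|x_i\|\le\kappa V(t_i,x_i)$, which proves \eqref{eq:step2}.

\smallskip
\noindent\underline{Step 3.} Across the impulses.
For $t\in J_i$, hypotheses (3) and (1) together with \eqref{eq:step1} give
\begin{align}\label{eq:step3}
V(t,x(t))\le\alpha_4\|X_i(p_i)\|^a\le\frac{\alpha_4}{\alpha_1}\,c_i\,e_\gamma(p_i-t_i).
\end{align}
At $t=t_{i+1}$, this and \eqref{eq:step2} yield $c_{i+1}\le q\,e_\gamma(p_i-t_i)\,c_i$. Since $e_\gamma\ge0$, the recursion can be iterated. Using \eqref{eq:step1}, \eqref{eq:step3} and $\alpha_4\le\alpha_1$, it follows that for $t\in(t_i,t_{i+1}]$,
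\begin{align*}
\alpha_1\|x(t)\|^a\le V(t,x(t))\le c_i\,e_\gamma\big(\min\{t,p_i\}-t_i\big)\le c_0\,q^{\,i}P_\gamma(t).
\end{align*}
The bound on $c_0$ turns this into \eqref{eq:main}.

Finally, let $V$ be continuously differentiable. As $V(t,\cdot)$ has its minimum $0$ at the origin, $V(t,x)=o(\|x\|)$ there, and (1) forces $a>1$. By Step 2, $\nu=1$, and then $q=\alpha_4/\alpha_1\le1$.
\end{proof}

\begin{remark}
The last assertion of the theorem contains \cite[Theorem 5.1]{RSZ}, read as explained in Section 1. There $\alpha_2\le1$ is also assumed, so one may take $\gamma=\alpha_3$. With $h=(\alpha_2/\alpha_1)^{1/a}$, these are the constants stated in \cite{RSZ} at $\lambda=1$.
\end{remark}

The two examples below are not needed for the proof; they explain the form of the statement. In both, $\Lambda=\mathbb R$, $t_i=2i$ and $p_i=2i+1$. The series for $e_\gamma$ gives $e_\gamma(t)=t^{\lambda-1}/\Gamma(\lambda)-\gamma I^\mu e_\gamma(t)$. Since $e_\gamma$ is nonnegative, and positive near $0$,
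\begin{align}\label{eq:e1}
0\le e_\gamma(1)<1/\Gamma(\lambda)\le1\qquad\text{for every }\gamma>0.
\end{align}

\begin{example}\label{ex:linear}
Let $g(t,x)=-\gamma x$, $\zeta_i(t,y)=\theta y$ with $0<\theta\le1$, and $V=|x|$. Then $X_i(t)=\Gamma(\lambda)x_ie_\gamma(t-t_i)$. For every $\nu$, hypotheses (1)--(3) hold with $a=b=\alpha_1=\alpha_2=1$, $\alpha_3=\gamma$ and $\alpha_4=\theta$. Here $q=\theta\Gamma(\lambda)$, and \eqref{eq:main} is an equality on each $(t_i,p_i]$. For $\theta=1$ the exact factor is thus $\Gamma(\lambda)^{i+1}$, where the computation in \cite{RSZ} has its reciprocal.

For $\nu<1$, $\theta=1$ and small $\gamma$, no constants $a',b',h',\gamma'$ satisfy Definition \ref{def:ML}. Indeed, for $x_0\neq0$ the singularities of the solution force $a'\le1$, so \eqref{eq:e1} would give $|x(p_i)|=O(\Gamma(\lambda)^{-i})$. But $|x(p_i)|=|x_0|\big(\Gamma(\lambda)e_\gamma(1)\big)^{i+1}$, and $\Gamma(\lambda)e_\gamma(1)\to1>1/\Gamma(\lambda)$ as $\gamma\to0$. So for merely continuous $V$ the proviso $q\le1$ cannot be deleted.
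\end{example}

\begin{example}\label{ex:readings}
Let $g=0$, $\zeta_i(t,y)=y$ and $V=x^2$. Then (1) and (3) hold with $a=2$ and $b=\alpha_1=\alpha_2=\alpha_4=1$. Here $X_i(t)=x_0(t-t_i)^{\lambda-1}$, so $x(p_i)=x_0$ for all $i$, while $P_\gamma(p_i)\to0$ by \eqref{eq:e1}. The zero solution is therefore not generalized Mittag-Leffler stable.

For $\nu=1$ the function $v_i$ is constant, so the inequality in (2) holds with $+\alpha_3$ in place of $-\alpha_3$. Hence the negative sign is needed. For $\nu=0$ and $\mu>1/2$, with $r=t-t_i\in(0,1]$,
\begin{align*}
I^{1-\mu}v_i=\frac{\Gamma(2\mu-1)}{\Gamma(\mu)}\,x_0^2\,r^{\mu-1},\qquad
\frac{d}{dt}I^{1-\mu}v_i\le-\frac{(1-\mu)\Gamma(2\mu-1)}{\Gamma(\mu)}\,X_i(t)^2 .
\end{align*}
The inequality in (2) now holds pointwise with the negative sign, but the fractional initial value is infinite when $x_0\ne0$. Hence its finiteness is needed too. Both computations remain valid for solutions started at any $\tau\in[t_i,p_i)$.
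\end{example}

\section{Mittag-Leffler Stability under Instantaneous Impulses}
The length of the impulse interval played no role above, so the same argument covers jumps.

\begin{theorem}\label{thm:I}
Let Condition \ref{cond} hold for the system \eqref{eq:flow}, \eqref{eq:jump}, where $p_i=t_{i+1}$. Let $V$ be continuous and satisfy {\rm(1)} and {\rm(2)} of Theorem \ref{thm:NI}. Suppose that, for some $0<\alpha_4\le\alpha_1$,
\begin{align*}
V(t_i,\psi_i(t_i,y))\le\alpha_4\|y\|^a\qquad\text{whenever } i\ge1\text{ and } y,\psi_i(t_i,y)\in\Lambda .
\end{align*}
Then \eqref{eq:main} holds with the same $q$ and $\gamma$, and the zero solution is generalized Mittag-Leffler stable if $q\le1$. If $V$ is continuously differentiable, then necessarily $\nu=1$ and $q\le1$.
\end{theorem}

\begin{proof}
Put $J_i=\{t_{i+1}\}$ and $\zeta_i=\psi_{i+1}$. Then \eqref{eq:jump} becomes \eqref{eq:impulse}, and the assumption on $\psi_i$ becomes (3). The proof of Theorem \ref{thm:NI} used only two facts about $J_i$, namely that $t_{i+1}\in J_i$ and that $x=X_i$ on $(t_i,t_{i+1}]\setminus J_i$. Both remain true, so that proof applies unchanged.
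\end{proof}

This contains \cite[Theorem 6.1]{RSZ}, with the same two readings as before. The decay hypothesis of that theorem is printed for lower limits $\tau\ne t_i$. It is understood here to include $\tau=t_i$, since these are the points at which the system restarts and at which the original argument applies it.

\section{Concluding remarks}
Both criteria reduce to one inequality on an interval of maximal integral and to the recursion $c_{i+1}\le q\,e_\gamma(p_i-t_i)\,c_i$. The tools are Fubini's theorem, the beta integral and the existence of a maximum on a compact set. The Lipschitz condition on $V$ and the restriction $\alpha_2\le1$ of \cite{RSZ} are not needed. For $\nu<1$ the hypotheses require $V$ to be comparable to a norm, and stability follows when $\Gamma(\lambda)\alpha_2\alpha_4\le\alpha_1^2$. The factor $q$ is attained in Example \ref{ex:linear}, where $\alpha_1=\alpha_2$. No claim is made that it is optimal when $\alpha_1<\alpha_2$.

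\end{document}
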